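# The Price of Rank in Stochastic Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K\times L$ matrix of rank $d$ has about $d(K+L)$ parameters, and it is natural to expect this count to govern the cost of finding its maximum entry from noisy observations. We show that it does not. For $K=L$, the governing quantity is $K\min\{d^{3/2},K\}$, up to logarithmic factors. Finding an $\varepsilon$-optimal entry of an incoherent matrix takes $\tilde\Theta(K\min\{d^{3/2},K\}/\varepsilon^2)$ observations. The same number is necessary and sufficient for finding a good column for each row of an arbitrary bounded rank-$d$ matrix. With isotropic latent factors, the minimax regret over a long horizon $n$ is $\tilde\Theta(\min\{d^{3/4}\sqrt{Kn},K\sqrt n\})$. In particular, low rank gives no worst-case advantage once $d\ge K^{2/3}$. The lower bounds hold for all adaptive agents, and the matching algorithms run in polynomial time.

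## 1 Introduction

We ask how the cost of finding the largest entry of a noisy low-rank matrix grows with its rank. In a typical application, the rows are groups of customers, the columns are products, and an entry is a response rate. Testing every pair is too expensive, so one hopes to exploit the fact that the rates are inner products of $d$-dimensional latent vectors. Since $d$ may be in the tens or hundreds, the exponent of $d$ matters.

Kveton et al. [1] introduced this problem as the *stochastic low-rank bandit*. For separable ("hott topics") matrices observed in $d\times d$ blocks, they proved a regret bound of the form $(K+L)\,\mathrm{poly}(d)\,\Delta^{-1}\log n$, up to problem-dependent constants. They asked about more general matrices, efficient computation, and the right dependence on $d$. The natural conjecture is that the dependence is linear. This holds without noise, and it holds for noisy matrices with only $d$ distinct rows [2]. To our knowledge, no published lower bound grows faster in the rank than the parameter count.

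Our contribution has three parts. First, we refute the conjecture. Every adaptive agent needs $\tilde\Omega(K\min\{d^{3/2},K\}/\varepsilon^2)$ observations, even on incoherent matrices with condition number at most $4$, and it suffers the corresponding regret (Theorem 1). Second, we match the sample bound with an estimator, `Cross`, that needs no assumption on singular values (Theorem 2). Third, we match the regret bound with an elimination algorithm, `CrossElim` (Theorem 3). On isotropic matrices its leading regret term is $\tilde O(d^{3/2}(K+L)/\Delta)$, where $\Delta$ is the gap between the two largest entries.

We write $[n]=\{1,\dots,n\}$. For lists of indices $I$ and $J$, possibly with repetitions, $M(I,J)$ is the corresponding submatrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $M^+$ is the pseudoinverse. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in the algorithms are taken sufficiently large. A tilde hides logarithmic factors.

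## 2 Setting

An instance is a matrix $\bar R\in[-1,1]^{K\times L}$ of rank at most $d$, where $K,L\ge2$. At time $t$, the agent pulls one entry $(i_t,j_t)$ and observes an independent draw from a fixed distribution with mean $\bar R(i_t,j_t)$. The noise is $1$-sub-Gaussian, which includes rewards in $[0,1]$. Our lower bounds use $\mathcal N(0,1)$ noise.

### 2.1 Classes of Matrices

A matrix with a single nonzero entry has rank one, and finding that entry takes order $KL$ pulls. So the search for the maximum requires some assumption. We use two.

The matrix is *$\mu$-incoherent*, for $\mu\ge1$, if the orthogonal projector onto its column space has diagonal entries at most $\mu d/K$. This restricts only the row factors and says nothing about singular values.

The matrix is *$\lambda$-isotropic*, for $\lambda\in(0,1]$, if $\bar R=UV^\top$, where all rows of $U\in\mathbb R^{K\times d}$ and $V\in\mathbb R^{L\times d}$ have norm at most $1$ and
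$$K^{-1}U^\top U\succeq(\lambda/d)\,\mathrm{Id},\qquad L^{-1}V^\top V\succeq(\lambda/d)\,\mathrm{Id}.$$
Every instance in [1] is $\lambda$-isotropic for some $\lambda>0$. The agent knows $d$ and the parameter of its class.

### 2.2 Objectives

Let $\bar R^*$ be the largest entry and $\Delta$ its distance from the second largest. An entry is *$\varepsilon$-optimal* if it is at least $\bar R^*-\varepsilon$. The *regret* in $n$ steps is
$$\mathcal R(n)=\mathbb E\sum_{t=1}^n\big(\bar R^*-\bar R(i_t,j_t)\big).$$

In the personalized version of the problem, the agent returns a column $\hat\jmath(i)$ for every row $i$. Its *row loss* is
$$\mathbb E\,\frac1K\sum_{i=1}^K\Big(\max_j\bar R(i,j)-\bar R(i,\hat\jmath(i))\Big).$$
For this objective we need neither assumption of Section 2.1.

## 3 Noise-Free Problem

Without noise, counting parameters gives the right answer. Say that a vector $z$ is *covered* by $z_1,\dots,z_m$ if $z=\sum_kw_kz_k$ for some $w$ with $\|w\|\le1$. A volume argument shows that any finite family of rank $d$ is covered by at most $3d$ of its members (Lemma 3).

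Suppose that a list of rows $I$ covers row $i$, so that $\bar R(i,:)=w^\top\bar R(I,:)$ with $\|w\|\le1$. Observe $y_j=\bar R(I,j)$ for every column $j$. Choose at most $3d$ columns $J$ whose vectors cover all $y_j$, and observe these columns in all rows. With $M=\bar R(I,J)$ and $x_i=\bar R(i,J)^\top=M^\top w$,
$$\bar R(i,j)=w^\top y_j=x_i^\top M^+y_j.\tag{1}$$
In a $\mu$-incoherent matrix, $\tilde O(\mu d)$ random rows cover all rows. So $\tilde O(\mu d(K+L))$ entries determine the matrix.

## 4 Noisy Problem

A heuristic calculation shows what noise changes. Suppose that $x_i$ and $y_j$ are observed with errors $\xi$ and $\zeta$ of size $\tau$ per coordinate. The linear error terms in (1) have size $\tau$. The quadratic term $\xi^\top M^+\zeta$ has size $\tau^2\|M^+\|_F$. Singular values of $M$ below $\varepsilon$ can be discarded, but those somewhat above $\varepsilon$ cannot. The quadratic term can therefore be as large as $\tau^2\sqrt d/\varepsilon$. Reducing it to $\varepsilon$ takes $\sqrt d/\varepsilon^2$ pulls of each of about $d(K+L)$ entries.

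The two algorithms below lose no further power of $d$. To *measure at precision $m$* means to average $\lceil m\rceil$ fresh pulls of each entry involved.

### 4.1 Algorithm `Cross`

`Cross` estimates every row that is covered by a given list $I$. Its main task is to find the columns $J$. The noise in a measured $y_j$ is too large for a direct volume computation. Instead, the algorithm draws columns at random and tests which of the others they cover.

> **Algorithm 1: `Cross`$(I,\varepsilon,\delta)$.** Let $s=|I|\ge d$, $\ell=\log(2KL/\delta)$, $\eta=\varepsilon/12$, and $m=C\sqrt s\,\ell/\eta^2$.
>
> 1. If $s^{3/2}\ge K+L$, measure all entries at precision $C\ell/\eta^2$ and return them.
> 2. Let $\mathcal B=[L]$, and let $J$ and $\hat M$ be empty. Repeat $\lceil2\ell\rceil$ times, or until $\mathcal B$ is empty:
>    - Append $4d$ independent uniform elements of $\mathcal B$ to $J$. Measure these columns on $I$ at precision $Cs\ell^2/\eta^2$, and append the results to $\hat M$.
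>    - Set $\Lambda=\hat M\hat M^\top+\eta^2\,\mathrm{Id}$.
>    - For each $j\in\mathcal B$, measure $y_j$ twice at precision $m$, obtaining $\hat y$ and $\hat y'$. Remove $j$ from $\mathcal B$ if $\hat y^\top\Lambda^{-1}\hat y'\le7$.
> 3. Measure every $x_i$ and $y_j$ at precision $m$. Return $\hat R(i,j)=\hat x_i^\top\hat M^\top\Lambda^{-1}\hat y_j$.

### 4.2 Algorithm `CrossElim`

The entries pulled by `Cross` may be far from optimal, so its regret can be of order $\varepsilon^{-2}$. `CrossElim` measures such entries only at a precision of order $\varepsilon^{-1}$. It removes the resulting first-order errors by pulling entries that are nearly optimal. Below, $\mathbf e_i$ is a standard basis vector.

> **Algorithm 2: `CrossElim`.** Let $s=\lceil8d\log(4d)/\lambda\rceil$, $\ell=\log(KLn)$, $D=d(K+L)$, and $\Gamma=s\sqrt d\,(K+L)\ell$.
>
> *Initialization.* Draw lists $I$ and $J$ of $s$ independent uniform rows and columns. Measure $M=\bar R(I,J)$ at precision $Cs\ell D$, obtaining $\hat M$. Repeat until the $d$-th singular value of $\hat M$ is at least $3/4$. Let $P\hat GQ^\top$ be the rank-$d$ truncated singular value decomposition of $\hat M$. Define the unknown matrices $X=\bar R(:,J)Q$ and $Y=\bar R(I,:)^\top P$. Make all entries active.
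>
> *Stage $k=0,1,\dots$* If only one entry is active, pull it until the end. Otherwise let $\varepsilon_k=2^{-k}$ and $m_k=C\sqrt d\,\ell/\varepsilon_k$.
>
> 1. Measure $\bar R(:,J)$ and $\bar R(I,:)$ at precision $m_k$. This gives estimates $X'$ and $Y'$ of $X$ and $Y$.
> 2. Give entry $(i,j)$ the feature $\phi_{(i,j)}=(\mathbf e_i\otimes Y'(j,:)^\top,\ \mathbf e_j\otimes X'(i,:)^\top)\in\mathbb R^D$. Using Lemma 3, choose a set $\mathcal S$ of at most $3D$ active entries such that every active entry $e$ has $\phi_e=\sum_{f\in\mathcal S}w^e_f\phi_f$ with $\|w^e\|\le1$.
> 3. Let $\deg$ count the elements of $\mathcal S$ in a row or column. Measure each $\bar R(i,J)$ at precision $m_k(1+\deg(i)/d)$ and each $\bar R(I,j)$ at precision $m_k(1+\deg(j)/d)$. This gives new estimates $\hat X$ and $\hat Y$. Set $\tilde R=\hat X\hat G^{-1}\hat Y^\top$.
> 4. Measure each $f\in\mathcal S$ at precision $C\ell/\varepsilon_k^2$, obtaining $\bar r_f$. For each active $e$, set
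> $$\hat R(e)=\tilde R(e)+\sum_{f\in\mathcal S}w^e_f\big(\bar r_f-\tilde R(f)\big).$$
> 5. Eliminate every $e$ whose estimate is more than $2\varepsilon_k$ below the largest. Pull any remaining entry $\lceil\Gamma/\varepsilon_k^2\rceil$ times.

Step 3 is the key step. The weights $w^e$ depend on the noise in $X'$ and $Y'$, so errors from that measurement may add up coherently. Errors from a fresh measurement partly cancel. Rows and columns that occur often in $\mathcal S$ need extra precision, but this increases the total cost only by a constant factor.

## 5 Analysis

Section 5.1 proves the lower bounds and Section 5.2 the upper bounds. Both use lemmas that are stated in Section 5.3. Section 5.4 draws the consequences.

### 5.1 Lower Bound

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $K=L$, $C\log K\le d\le K/C$, $\varepsilon\in(0,1/32]$, and*
$$\Psi=K\min\{d^{3/2}/\log K,\ K\}.$$
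*With $\mathcal N(0,1)$ noise, the following hold for every agent that makes at most $n$ pulls.*

*(a) If $n\le c\Psi/\varepsilon^2$, there is a $4$-incoherent matrix of rank $d$ and condition number at most $4$ on which the agent returns an $\varepsilon$-optimal entry with probability less than $1/2$.*

*(b) If $n\le c\Psi/\varepsilon^2$, there is a matrix with the same properties on which the row loss exceeds $\varepsilon$.*

*(c) If the agent plays for $n\ge\Psi$ steps, there is a $\frac1{32}$-isotropic matrix with $\Delta\ge c\sqrt{\Psi/n}$ on which $\mathcal R(n)\ge c\sqrt{\Psi n}$.*

*Proof.* All three parts use one construction. Let $p\in\{d-1,d\}$. Let $T$ be the orthogonal map of $\mathbb R^p$ that rotates each of $\lfloor p/2\rfloor$ disjoint coordinate planes by $45^\circ$ and fixes the last coordinate if $p$ is odd. Then
$$a^\top Ta\ge\|a\|^2/\sqrt2,\qquad|a^\top T^2a|\le a(p)^2.\tag{2}$$

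Let $\mathcal M$ be a partial matching of rows to columns. Draw $a_1,\dots,a_K$ independently from $\mathcal N(0,\mathrm{Id}_p)$. Set $b_j=Ta_i$ for $(i,j)\in\mathcal M$, and draw the other $b_j$ independently from $\mathcal N(0,\mathrm{Id}_p)$. Given deterministic offsets $\beta_i$ and scales $\theta_i$, define
$$\bar R(i,j)=\beta_i\beta_j+\theta_i\theta_j\,a_i^\top b_j/p.\tag{3}$$

Let $\nu^2=10\log K/p$. Call the instance *regular* if:

- (R1) All $\|a_i\|^2$ and $\|b_j\|^2$ lie in $[3p/4,2p]$.
- (R2) $|a_i^\top Tb_j|\le\nu\|a_i\|\|b_j\|$ for all $i,j$.
- (R3) $|a_i^\top b_j|\le p/100$ for all $(i,j)\notin\mathcal M$.
- (R4) The averages of $a_ia_i^\top$ over $i\le\lfloor K/2\rfloor$ and over $i>\lfloor K/2\rfloor$ lie between $\mathrm{Id}/2$ and $2\,\mathrm{Id}$. The same holds for the $b_j$.

The instance is regular with probability at least $1-1/K$ (Appendix F). In that case, $a_i^\top b_j\ge p/2$ on $\mathcal M$ by (2). Note also that our assumptions force $K$ to exceed a large constant.

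*Part (a).* Take $p=d$, $\beta_i=0$, and $\theta_i=\sqrt\gamma$ with $\gamma=16\varepsilon$. By (R1) and (R4), a regular instance has entries in $[-1,1]$, is $4$-incoherent, and has condition number at most $4$. Every entry in $\mathcal M$ exceeds every entry outside $\mathcal M$ by more than $7\varepsilon$.

Apply Lemma 2 with $\mathcal M=\emptyset$ and all rows and columns as candidates. Its hypothesis holds because $\gamma^2n\le256c\Psi$. Under the empty matching, the probability of returning $(i,j)$, averaged over $(i,j)$, is $K^{-2}$. So when one uniformly random pair is matched, the agent returns it with probability at most $K^{-2}+1/10$. Hence the success probability is below $1/2$ on some regular instance.

*Part (b).* Use the same parameters and a uniformly random matching of size $\lfloor K/2\rfloor$. Generate it by drawing a matching with one pair fewer, and then adding a uniform pair $(i,j)$ of an unmatched row and an unmatched column.

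Before the addition, $\hat\jmath(i)=j$ has probability at most $2/K$. After it, the probability is at most $2/K+1/10$ by Lemma 2. Given the final matching, the added pair is uniform within it. So the expected number of matched rows that miss their partner, counted on regular instances only, is at least
$$\lfloor K/2\rfloor\,(9/10-3/K)\ge K/6.$$
Each miss costs more than $7\varepsilon$. Thus some regular instance has row loss above $\varepsilon$.

*Part (c).* Take $p=d-1$ and $\gamma^2=c_0\Psi/(2n)$, where $c_0\le1/512$ is the constant of Lemma 2. Then $\gamma\le1/32$. Call the indices up to $\lfloor K/2\rfloor$ *good* and the others *bad*. Set
$$(\beta_i,\theta_i)=\begin{cases}\big((1+\gamma/4)/\sqrt2,\ \sqrt\gamma\big)&i=1,\\ \big(1/\sqrt2,\ \sqrt\gamma\big)&i>1\text{ good},\\ (0,\ 1/2)&i\text{ bad}.\end{cases}$$

On a regular instance, the row factors $u_i=(\beta_i,\theta_ia_i/\sqrt p)$ have norm at most $1$. For a unit vector $(z_0,z)$, condition (R4) and the inequality $(x+y)^2\ge x^2/2-y^2$ give
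$$\frac1K\sum_i\big(u_i^\top(z_0,z)\big)^2\ge\frac{z_0^2}{12}+\Big(\frac1{16}-\gamma\Big)\frac{\|z\|^2}p\ge\frac1{32d}.$$
The same holds for the columns, so the instance is $\frac1{32}$-isotropic.

Let the candidates be the good indices other than $1$. If $\mathcal M=\emptyset$, the best entry is $(1,1)$. If $\mathcal M$ consists of one candidate pair, that pair is the best entry. In both cases, (R3) gives $\Delta\ge\gamma/10$, and every entry with a bad index has gap at least $1/4$.

Suppose that $\mathcal R(n)\le\gamma n/100$ on all these regular instances. Then, on each of them, entries with a bad index are pulled at most $\gamma n/25$ times in expectation. The left side of (4) in Lemma 2 is thus at most
$$\gamma^2n+\frac\gamma4\cdot\frac{\gamma n}{25}\le c_0\Psi.$$

At most one entry is pulled more than $n/2$ times. By Lemma 2, a uniformly random matched candidate pair is therefore pulled that often with probability at most $9/K^2+1/10$. So with probability at least $1/2$, the instance is regular and at least $n/2$ pulls are suboptimal. Some regular instance then has $\mathcal R(n)\ge\gamma n/40$, a contradiction. ∎

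### 5.2 Upper Bounds

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. There are polynomial-time agents with the following guarantees.*

*(a) For every $\mu$-incoherent matrix, $\tilde O((\mu d)^{3/2}(K+L)/\varepsilon^2)$ pulls suffice to estimate all entries within $\varepsilon$ with probability at least $1-\delta$. The entry with the largest estimate is then $2\varepsilon$-optimal.*

*(b) For every matrix in $[-1,1]^{K\times L}$ of rank at most $d$, $\tilde O(d^{3/2}(K+L)/\varepsilon^2)$ pulls suffice to attain row loss at most $\varepsilon$.*

*Proof.* (a) Take an orthonormal basis of the column space, scale it by $\sqrt{K/(\mu d)}$, and let $z_i$ be its rows. Then $\|z_i\|\le1$ and $K^{-1}\sum_iz_iz_i^\top=\mathrm{Id}/(\mu d)$. Draw a list $I$ of $\lceil8\mu d\log(2d/\delta)\rceil$ uniform rows.

By (F3) in Appendix F, $\sum_{i\in I}z_iz_i^\top\succeq\mathrm{Id}$ with probability at least $1-\delta/2$. On this event, $I$ covers every $z_i$ and hence every row of $\bar R$. Now apply Lemma 4 to `Cross`$(I,\varepsilon,\delta/2)$.

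(b) Let $h=\lceil\log_2(8/\varepsilon)\rceil$ and $\varepsilon'=\varepsilon/(16(h+1))$. For $k=0,\dots,h$, draw a list $I_k$ of $2^{k+1}d$ uniform rows and run `Cross`$(I_k,2^k\varepsilon',\varepsilon')$. Each run nominates its best estimated column in each row. Measure all nominated entries within $\varepsilon/8$, with total failure probability $\varepsilon/16$, and return the best one in each row. By Lemma 4, the number of pulls is
$$\tilde O\Big(\sum_{k=0}^h2^{-k/2}\,d^{3/2}(K+L)/\varepsilon^2\Big)=\tilde O\big(d^{3/2}(K+L)/\varepsilon^2\big).$$

By Lemma 3, a uniform row is not covered by $I_k$ with probability at most $2^{-k}$. So $I_k$ is the first list to cover it with probability at most $2^{1-k}$. In that case, if no estimate fails, the nominee of run $k$ loses at most $2^{k+1}\varepsilon'$. The total failure probability is at most $\varepsilon/8$, and no loss exceeds $2$. The row loss is therefore at most
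$$\sum_{k=0}^h2^{1-k}\,2^{k+1}\varepsilon'+2\cdot2^{-h}+\frac\varepsilon4+2\cdot\frac\varepsilon8\le\varepsilon.\qquad∎$$

**Theorem 3.** *`CrossElim` runs in polynomial time. On every $\lambda$-isotropic matrix,*
$$\mathcal R(n)\le C\min\Big\{\frac\Gamma\Delta,\ \sqrt{\Gamma n}\Big\}+\tilde O\Big(\frac{d^4(K+L)}{\lambda^3}\Big),$$
*where $\Gamma=O\big(\lambda^{-1}d^{3/2}\log(4d)\,(K+L)\log(KLn)\big)$.*

*Proof.* By (F3), with probability at least $1/2$, both $U(I,:)$ and $V(J,:)$ have smallest singular value at least $1$. Then the $d$-th singular value of $M$ is at least $1$. By (F2), each attempt at initialization thus succeeds with probability at least $1/4$. The expected cost of initialization is $O(s^3\ell D)$, which is the additive term.

The failure of the event in Lemma 5 contributes at most $2$ to the regret. On that event, no optimal entry is eliminated, and every entry active in stage $k$ has gap at most $8\varepsilon_k$.

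The row and column degrees sum to $2|\mathcal S|\le6D$. So steps 1 and 3 make $O(sm_k(K+L))=O(\Gamma/\varepsilon_k)$ pulls, each with regret at most $2$. Steps 4 and 5 make $O(\Gamma/\varepsilon_k^2)$ pulls of active entries. Thus stage $k$ has regret $O(\Gamma/\varepsilon_k)$. If $k^*$ is the last stage in which step 1 starts, the total over all stages is $O(\Gamma/\varepsilon_{k^*})$.

If $\Delta>0$, a suboptimal entry is active in stage $k^*$, so $8\varepsilon_{k^*}\ge\Delta$. If $k^*\ge1$, step 5 of the previous stage was completed, so $\Gamma/(4\varepsilon_{k^*}^2)\le n$. These give the two bounds. The cost $O(\Gamma)$ of stage $0$ is absorbed in the additive term. The running time follows from Lemma 3. ∎

### 5.3 Key Lemmas

The first lemma is the source of the exponent $3/2$. It says that two vectors are hard to compare when they can be probed only in nearly orthogonal directions, however adaptively.

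**Lemma 1.** *Let $\mathcal X,\mathcal Y\subset\mathbb R^p$ each have at most $K$ elements, with $|x^\top y|\le\nu\|x\|\|y\|$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. An agent makes a bounded number of adaptive queries. A query $x\in\mathcal X$ returns $x^\top a$ and a query $y\in\mathcal Y$ returns $y^\top b$, each with independent $\mathcal N(0,1)$ noise. The squared norms of the queries of each kind always sum to at most $\alpha$.*

*Let $\mathbb P_0$ be the law of the transcript when $a,b\sim\mathcal N(0,\mathrm{Id})$ are independent, and $\mathbb P_1$ its law when $a=b\sim\mathcal N(0,\mathrm{Id})$. Then*
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le4\nu^2\alpha^2\log(2K).$$

The leading term of the log-likelihood ratio has mean zero, and a martingale bound controls the rest. The proof is in Appendix A.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/512]$ such that the following holds under the assumptions of Theorem 1. Let $\mathbb P_{\mathcal M}$ be the law of the transcript on the random instance (3). Let $I_0$ and $J_0$, the candidates, be sets of at least $K/3$ unmatched rows and columns, respectively. Suppose that, under the matching $\mathcal M$,*
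$$\mathbb E\Big[\mathbf 1\{\text{regular}\}\sum_{t:\ i_t\in I_0\text{ or }j_t\in J_0}\theta_{i_t}^2\theta_{j_t}^2\Big]\le c_0\Psi.\tag{4}$$
*Then the total variation distance between $\mathbb P_{\mathcal M}$ and $\mathbb P_{\mathcal M\cup\{(i,j)\}}$, averaged over $(i,j)\in I_0\times J_0$, is at most $1/10$.*

We reveal all vectors except $a_i$ and $b_j$ and reduce to Lemma 1. The proof is in Appendix B.

**Lemma 3.** *Consider a finite family of vectors that spans a space of dimension at most $r$.*

*(a) A subfamily of at most $3r$ vectors covers the whole family, and one can be found in polynomial time.*

*(b) If $z_0,\dots,z_m$ are i.i.d. draws from the family, then $z_0$ is not covered by $z_1,\dots,z_m$ with probability at most $2r/(m+1)$.*

Both statements are variants of known facts about leverage scores [3, 4]. A short proof is in Appendix C.

**Lemma 4.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, `Cross`$(I,\varepsilon,\delta)$ makes $O(s^{3/2}(K+L)\ell^3/\varepsilon^2)$ pulls. With probability at least $1-\delta$, it estimates every entry of every row covered by $I$ within $\varepsilon$.*

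Each round halves $\mathcal B$ in expectation, and the regularized form of (1) is accurate for every removed column. The proof is in Appendix D.

**Lemma 5.** *In `CrossElim`, with probability at least $1-1/n$, we have $|\hat R(e)-\bar R(e)|\le\varepsilon_k$ for every stage $k<n$ and every entry $e$ estimated in it.*

Only products of two measurement errors survive the correction in step 4. The proof is in Appendix E.

### 5.4 Discussion

Let $K=L$, with $d$ and $\varepsilon$ as in Theorem 1. Combining our bounds with those for $K^2$ unrelated arms gives the following minimax rates, up to logarithmic factors.

| Objective | Matrices | Minimax rate |
|---|---|---|
| Pulls to find an $\varepsilon$-optimal entry, or to estimate all entries within $\varepsilon$ | $4$-incoherent | $K\min\{d^{3/2},K\}/\varepsilon^2$ |
| Pulls to attain row loss $\varepsilon$ | all bounded, rank at most $d$ | $K\min\{d^{3/2},K\}/\varepsilon^2$ |
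| Regret, for $n\ge d^{13/2}K$ | $\frac1{32}$-isotropic | $\sqrt{K\min\{d^{3/2},K\}\,n}$ |

At $d=K^{2/3}$, a matrix has only about $K^{5/3}$ parameters, yet it is as hard to search as an unstructured one. The first line also shows that, for incoherent matrices, finding the maximum is no easier in the worst case than entrywise completion.

The hard instance in Theorem 1(c) has regret at least $c\Psi/\Delta$. Taking $n$ to be a large power of $K$ shows that the factor $d^{3/2}$ in the gap-dependent bound of Theorem 3 is also optimal up to logarithms, for $d\le K^{2/3}$.

The lower bound extends to *contextual* low-rank bandits, where nature draws a uniform row and the agent picks a column. Our agent can simulate that protocol. Given a contextual algorithm with regret $\rho$, it can return the policy used at a uniformly random time, which has row loss $\rho/n$. Theorem 1(b) then gives
$$\rho\ge c\sqrt{\Psi n}\qquad\text{for }n\ge\Psi.$$
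So the parameter-counting rate $\tilde O(\sqrt{d(K+L)n})$ is impossible in the contextual problem as well.

The rotation $T$ is needed for this last result. If $T$ were the identity, a few discovered pairs would let the agent probe rows and columns in the same directions, and then match them cheaply. By (2), our $T$ keeps matched entries large and still makes the two sets of probing directions nearly orthogonal.

## 6 Related Work

Our starting point is Kveton et al. [1], who generalized the rank-one bandits of Katariya et al. [5]. We keep their staged elimination and their use of volume to select informative vectors. Their theorem concerns a simplified protocol with block observations and a gap defined by determinants, so the bounds are not directly comparable. We study the single-entry problem that motivated that protocol. For this problem, Stojanovic et al. [6] obtained regret nearly linear in $K+L$ for incoherent, well-conditioned matrices, with an inverse-square dependence on the minimum gap.

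In the contextual protocol, Lee et al. [2] proved that $\tilde\Theta(d(K+L)/\varepsilon^2)$ samples are necessary and sufficient when there are only $d$ distinct rows. Lu and Zhang [7] study the optimal regret in that model. Theorem 1(b) shows that general rank-$d$ matrices are strictly harder. For those, the sample bound of [2] has an exponent of $1/\varepsilon$ that grows with $d$.

Jedra et al. [8] obtained nearly optimal sample bounds when the rank, incoherence and condition number are constants. They also obtained regret that scales as $(K+L)^{3/4}\sqrt n$. Like Jun et al. [9], they linearize the problem around estimated factors. Step 2 of `CrossElim` uses the same linearization. Step 3 avoids the amplification of misspecification that affects general linear bandits [10].

Formula (1) with a regularized inverse is the pseudoskeleton approximation [11]. Noisy versions are used in low-rank reinforcement learning [12, 13], with bounds that depend on conditioning and on higher powers of $d$. The column search in `Cross` adapts the repeated uniform sampling of Cohen et al. [4]. Correcting a low-rank estimate with an independent sample is familiar from inference for matrix completion [14].

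Our hard instance hides a correlated pair among random vectors, as in Valiant's light bulb problem [15]. There the vectors are given and the difficulty is computational, whereas ours is statistical. Factors of $\sqrt d$ are classical in Gaussian testing with quadratic statistics [16]. Our contribution is to show that adaptive entrywise sampling cannot avoid this factor, and that no larger power is needed.

## 7 Conclusions

We determined the exponent of the rank in stochastic low-rank bandits. It is $3/2$ in sample complexity and $3/4$ in minimax regret, where counting parameters suggests $1$ and $1/2$. The extra cost comes from estimating the inner product of two latent vectors that are both unknown.

Several questions remain. Our bounds match only up to logarithms and for square matrices. The regret bounds match for constant $\lambda$ and after an initial period of $\mathrm{poly}(d)K$ steps, and we have not determined the best dependence on $\lambda$ or $\mu$. Our lower bound does not apply to the hott topics subclass, which may be easier. Finally, our algorithms choose rows, so we do not know whether $d^{3/4}$ is attainable when nature chooses them.

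## A Proof of Lemma 1

Condition on the internal randomness of the agent. Let the rows of $A$ and $B$ be the realized queries of the two kinds, and let $r$ list the corresponding responses.

Each query is a function of the earlier responses. So the likelihood of a transcript is the same as if its queries had been fixed in advance. It is the centered Gaussian density at $r$ with covariance $\Sigma_0$ under $\mathbb P_0$ and $\Sigma_1=\Sigma_0+F$ under $\mathbb P_1$, where
$$\Sigma_0=\begin{pmatrix}\mathrm{Id}+AA^\top&0\\0&\mathrm{Id}+BB^\top\end{pmatrix},\qquad F=\begin{pmatrix}0&AB^\top\\BA^\top&0\end{pmatrix}.$$
We have $\Sigma_1\succeq\mathrm{Id}$. Fischer's inequality gives $\det\Sigma_1\le\det\Sigma_0$. Moreover,
$$\Sigma_0^{-1}-\Sigma_1^{-1}=\Sigma_0^{-1}F\Sigma_0^{-1}-\Sigma_0^{-1}F\Sigma_1^{-1}F\Sigma_0^{-1}.$$

Write $z=(z_1,z_2)=\Sigma_0^{-1}r$. Under $\mathbb P_0$, the posterior means of $a$ and $b$ are $\bar a=A^\top z_1$ and $\bar b=B^\top z_2$. Hence
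$$\log\frac{d\mathbb P_0}{d\mathbb P_1}\le-\tfrac12z^\top Fz+\tfrac12\|Fz\|^2=-\bar a^\top\bar b+\tfrac12\|A\bar b\|^2+\tfrac12\|B\bar a\|^2.\tag{5}$$
Under $\mathbb P_0$, the posterior of $(a,b)$ is a product measure. Therefore $\mathbb E_0[\bar a^\top\bar b]=\mathbb E_0[a^\top b]=0$.

Fix a unit vector $v$ in the direction of a nonzero element of $\mathcal Y$. Under $\mathbb P_0$, the posterior mean of $v^\top a$ is a martingale that starts at zero. Its increments are conditionally Gaussian, and their conditional variances are the successive decreases in the posterior variance. These sum to
$$v^\top\big(\mathrm{Id}-(\mathrm{Id}+A^\top A)^{-1}\big)v\le\|Av\|^2\le\nu^2\alpha.$$
So $v^\top\bar a$ is sub-Gaussian with variance proxy $\nu^2\alpha$, which implies
$$\mathbb E_0\exp\big((v^\top\bar a)^2/(4\nu^2\alpha)\big)\le\sqrt2.$$

There are at most $K$ such directions. By Jensen's inequality, $\mathbb E_0\max_v(v^\top\bar a)^2\le4\nu^2\alpha\log(2K)$. Thus
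$$\mathbb E_0\|B\bar a\|^2\le\alpha\,\mathbb E_0\max_v(v^\top\bar a)^2\le4\nu^2\alpha^2\log(2K).$$
The same bound holds for $\mathbb E_0\|A\bar b\|^2$. Taking expectations in (5) completes the proof. ∎

## B Proof of Lemma 2

Fix a candidate pair $(i,j)$. Call $\mathcal M$ the null and $\mathcal M\cup\{(i,j)\}$ the alternative. Define the *energy* of a pull of $(i',j')$ as $\theta_{i'}^2\theta_{j'}^2$.

*Stopping.* Stop the agent just before any pull that would do one of the following:

- raise the total energy in row $i$, or in column $j$, above $\sqrt{c_0}\,\Psi/K$;
- raise the total energy of entry $(i,j)$ above $\sqrt{c_0}$.

By (4), the expected energies on the regular event, averaged over candidates, are at most $3c_0\Psi/K$ for the row and for the column, and at most $9c_0\Psi/K^2\le9c_0$ for the entry. By Markov's inequality, the average null probability of stopping is at most $15\sqrt{c_0}+1/K$.

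The total variation distance for the original agent is at most that for the stopped agent plus the null probability of stopping. From now on, we consider the stopped agent.

*Removing direct pulls.* Under both hypotheses, replace the mean of entry $(i,j)$ with $\beta_i\beta_j$. Given all vectors, the KL divergence between the transcripts before and after this change is at most $\frac12\sqrt{c_0}\,(a_i^\top b_j/p)^2$. Under either hypothesis, $\mathbb E(a_i^\top b_j/p)^2\le3$. By convexity and Pinsker's inequality, each of the two laws moves by at most $c_0^{1/4}$ in total variation.

*Reduction to two vectors.* Condition on all vectors other than $a_i$ and $b_j$. They have the same law under both hypotheses and are independent of $(a_i,b_j)$. Except with probability $1/K$, they satisfy (R1) and (R2).

Put $a=a_i$ and $b=T^\top b_j$. These are independent standard Gaussians under the null and are equal under the alternative. After subtracting known offsets, pulls of $(i,j')$ and $(i',j)$, with $j'\ne j$ and $i'\ne i$, are queries of $a$ and $b$ with
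$$x=\theta_i\theta_{j'}\,b_{j'}/p,\qquad y=\theta_{i'}\theta_j\,T^\top a_{i'}/p.$$
All other pulls can be simulated without knowing $a$ or $b$.

By (R2), $|x^\top y|\le\nu\|x\|\|y\|$. By (R1) and the stopping rule, we may take $\alpha=2\sqrt{c_0}\,\Psi/(Kp)$. Lemma 1 bounds the KL divergence by
$$4\cdot\frac{10\log K}p\cdot\frac{4c_0d^3}{p^2\log^2K}\cdot\log(2K)\le Cc_0.$$

Altogether, the average total variation distance is at most $15\sqrt{c_0}+2c_0^{1/4}+C\sqrt{c_0}+2/K$. This is at most $1/10$ when $c_0$ is small and $K$ is large. ∎

## C Proof of Lemma 3

For vectors $z_0,\dots,z_m$, let $G=\sum_kz_kz_k^\top$ and $\Pi_{kl}=z_k^\top G^+z_l$. Then $\Pi$ is an orthogonal projector, and the *leverages* $\Pi_{kk}$ sum to at most $r$. We have
$$z_0=\sum_k\Pi_{0k}z_k,\qquad\sum_{k\ne0}\Pi_{0k}^2=\Pi_{00}(1-\Pi_{00}).$$
So if $\Pi_{00}\le1/2$, then $z_0$ is covered by the other vectors, with weights $\Pi_{0k}/(1-\Pi_{00})$. At most $2r$ leverages exceed $1/2$. Part (b) follows by exchangeability.

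For (a), work in the span of the family and assume that its dimension is $r$. If there are at most $3r$ vectors, take them all. Otherwise maintain a spanning subfamily of size $3r$, together with its matrix $G$.

If some vector is not covered, add it. Its leverage exceeds $1/2$, so $\det G$ more than doubles. Then delete a vector of least leverage. That leverage is below $1/3$, so the deletion multiplies $\det G$ by more than $2/3$. Each exchange thus gains a factor of at least $4/3$.

Start from a subfamily that contains a greedily pivoted basis, whose volume is at least $1/r!$ times the largest possible [17]. By the Cauchy–Binet formula, $\det G$ can grow by a factor of at most $\binom{3r}r(r!)^2$. Hence there are $O(r\log(2r))$ exchanges. ∎

## D Proof of Lemma 4

If step 1 applies, the claim follows from (F1) and $KL\le s^{3/2}(K+L)$. Assume that it does not.

*Number of pulls.* We have $|J|=O(d\ell)$. Measuring $\hat M$ takes $O(s^3\ell^3/\eta^2)$ pulls, and $s^3\le s^{3/2}(K+L)$. All other measurements take $O((Ls+Kd)\ell m)$ pulls. This gives the stated bound.

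*Concentration.* Let $M=\bar R(I,J)$ for the current list $J$. Apply (F2) to the block added in each round and sum the squared norms. This shows that, with high probability, throughout the run,
$$\|\hat M-M\|\le\eta.\tag{6}$$

Next, let $\hat x=x+\xi$ and $\hat y=y+\zeta$ be independent measurements at precision $m$, with $y\in\mathbb R^s$. Let $H$ be a matrix fixed before these measurements. Apply (F1) to $\xi^\top Hy$ and $x^\top H\zeta$, and conditionally on $\zeta$ to $\xi^\top H\zeta$. By (F2), $\|\zeta\|\le C\sqrt{(s+\ell)/m}$. Our choice of $m$ then gives
$$|\hat x^\top H\hat y-x^\top Hy|\le\tfrac\eta2\big(\|Hy\|+\|H^\top x\|\big)+\eta^2\|H\|.\tag{7}$$
With probability at least $1-\delta/2$, (6) holds in every round and (7) holds for every test and every output. We work on this event.

*The search succeeds.* Let $B_j=\|\Lambda^{-1/2}y_j\|$. Since $\Lambda$ only increases, $B_j$ only decreases. We use the bounds
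$$\|\Lambda^{-1/2}\|\le1/\eta,\qquad\|\Lambda^{-1/2}\hat M\|\le1.$$
By (7) with $H=\Lambda^{-1}$, the test statistic is within $B_j+1$ of $B_j^2$. So every removed column has $B_j\le4$.

If $y_j$ is covered by the newly drawn columns, then $y_j=Mv$ with $\|v\|\le1$. By (6), $B_j\le2$, so $j$ is removed. By Lemma 3(b), the expected fraction of $\mathcal B$ left uncovered in a round is at most $1/2$, given the past.

Hence the expectation of $|\mathcal B|$, restricted to the event that (6) and (7) have held so far, at least halves in each round. The probability that they always hold and $\mathcal B$ ends nonempty is at most $L\,2^{-2\ell}\le\delta/2$. We may therefore assume that $B_j\le4$ for all $j$.

*Accuracy.* Let row $i$ be covered with weights $w$, and let $H=\hat M^\top\Lambda^{-1}$. Since $x_i=M^\top w$,
$$\bar R(i,j)-x_i^\top Hy_j=w^\top\big(\eta^2\,\mathrm{Id}+(\hat M-M)\hat M^\top\big)\Lambda^{-1}y_j.$$
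Its absolute value is at most $2\eta B_j\le8\eta$. In addition, $\|H\|\le1/\eta$, $\|Hy_j\|\le4$, and
$$\|H^\top x_i\|\le\|\Lambda^{-1}\hat M\hat M^\top\|+\|H\|\,\|M-\hat M\|\le2.$$
By (7), the noise adds at most $4\eta$. The total error is at most $12\eta=\varepsilon$. ∎

## E Proof of Lemma 5

We analyze the algorithm as if it were not interrupted at time $n$. Each concentration statement below fails with probability at most $(KLn)^{-10}$. A union bound over the first $n$ attempts at initialization, the first $n$ stages, and all entries then gives the claim.

*Initialization.* By (F2), $\|\hat M-M\|\le1/(4\sqrt D)$. So $G=P^\top MQ$ has smallest singular value at least $1/2$. With $H=G^{-1}$ and $\hat H=\hat G^{-1}$,
$$\|\hat H\|\le4/3,\qquad\|\hat H-H\|\le D^{-1/2}.\tag{8}$$
The matrix $G$ is the product of the square matrices $P^\top U(I,:)$ and $V(J,:)^\top Q$, so both are invertible. Substituting the definitions of $X$ and $Y$ gives $\bar R=XHY^\top$.

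*Sparse combinations of noise.* Fix a stage $k$ and let $\tau^2=1/m_k$. Write
$$X'=X+\Xi',\qquad Y'=Y+Z',\qquad\hat X=X+\Xi,\qquad\hat Y=Y+Z.$$
Given the history before it is measured, each noise matrix has independent $\tau$-sub-Gaussian rows. Given steps 1 and 2, $\Xi$ and $Z$ are independent. Row $i$ of $\Xi$ then has variance proxy $\tau^2/(1+\deg(i)/d)$, and similarly for $Z$.

Apply (F2) with $t=Ch\ell$ to every set of $h$ rows, for every $h\ge1$. For each of the four noise matrices $N$, this yields
$$\|N^\top v\|\le C\tau\sqrt{\ell(d+h)}\,\|v\|\quad\text{for all }v\text{ with at most }h\text{ nonzero entries}.\tag{9}$$
Because (9) is uniform in $v$, it applies to vectors that depend on the noise.

*Decomposition.* Fix an active entry $e$. Let $W=\mathbf 1_e-\sum_{f\in\mathcal S}w^e_f\mathbf 1_f$, where $\mathbf 1_f$ is the $K\times L$ indicator matrix of $f$. Then $\|W\|_F\le2$. Row $i$ of $W$, written as a column vector $W_i$, has at most $\deg(i)+1$ nonzero entries. The columns of $W$ satisfy the analogous bound. By the definition of $\hat R$,
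$$\hat R(e)-\bar R(e)=\langle W,\tilde R-\bar R\rangle+\sum_{f\in\mathcal S}w^e_f\big(\bar r_f-\bar R(f)\big).$$
By (F1), the last sum is at most $\varepsilon_k/2$ in absolute value.

The identity in step 2 says exactly that $WY'=0$ and $W^\top X'=0$. So in any inner product with $W$, we may subtract $X'$ from the left factor and $Y'$ from the right factor. This gives
$$\langle W,\tilde R\rangle=\langle W,(\Xi-\Xi')\hat H(Z-Z')^\top\rangle,\qquad\langle W,\bar R\rangle=\langle W,\Xi'HZ'^\top\rangle.$$
Therefore $\langle W,\tilde R-\bar R\rangle=E_1-E_2+E_3$, where
$$E_1=\langle W,\Xi\hat H(Z-Z')^\top\rangle,\quad E_2=\langle W,\Xi'\hat HZ^\top\rangle,\quad E_3=\langle W,\Xi'(\hat H-H)Z'^\top\rangle.$$

*The three terms.* We have $E_1=\sum_i\Xi(i,:)\hat H(Z-Z')^\top W_i$. Condition on steps 1 and 2 and on $Z$. When (9) holds for $Z$ and $Z'$, the variable $E_1$ is sub-Gaussian with variance proxy at most
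$$C\sum_i\frac{\tau^2}{1+\deg(i)/d}\cdot\tau^2\ell\,(d+\deg(i)+1)\,\|W_i\|^2\le C\tau^4d\,\ell.$$
Thus $|E_1|\le C\tau^2\sqrt d\,\ell$. The same argument, applied to the columns of $W$ and the randomness of $Z$, gives the same bound for $E_2$.

For $E_3$, use (8), (9), the Cauchy–Schwarz inequality, and $\sum_i(d+\deg(i)+1)\le5D$:
$$|E_3|\le D^{-1/2}\sum_i\|\Xi'(i,:)\|\,\|Z'^\top W_i\|\le\frac{C\tau^2\sqrt d\,\ell}{\sqrt D}\sum_i\sqrt{d+\deg(i)+1}\,\|W_i\|\le C\tau^2\sqrt d\,\ell.$$

The three terms total at most $C\sqrt d\,\ell/m_k$. This is at most $\varepsilon_k/2$ when the constant in $m_k$ is large enough. ∎

## F Technical Facts

A random vector $\xi$ is *$\tau$-sub-Gaussian*, or has *variance proxy* $\tau^2$, if $\mathbb E\exp(z^\top\xi)\le\exp(\tau^2\|z\|^2/2)$ for all $z$. The error of a measurement at precision $m$ has variance proxy $1/m$. We use the following standard facts [18, 19].

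**(F1)** If $\xi$ is $\tau$-sub-Gaussian and $z$ is fixed, then $|z^\top\xi|\le\tau\|z\|\sqrt{2t}$ with probability at least $1-2e^{-t}$.

**(F2)** If an $h\times q$ matrix $N$ has independent $\tau$-sub-Gaussian rows, then $\|N\|\le C\tau\sqrt{h+q+t}$ with probability at least $1-2e^{-t}$.

**(F3)** Let $z_1,\dots,z_s$ be i.i.d. vectors in dimension at most $d$, with $\|z_k\|\le1$ and $\mathbb E z_kz_k^\top\succeq\kappa\,\mathrm{Id}$. Then $\sum_kz_kz_k^\top\succeq(s\kappa/2)\,\mathrm{Id}$ with probability at least $1-de^{-s\kappa/8}$.

**(F4)** Let $g\sim\mathcal N(0,\mathrm{Id}_p)$.

- We have $\|g\|^2\in[3p/4,2p]$ except with probability $2e^{-cp}$.
- For a fixed unit vector $v$, we have $|v^\top g|\le\nu\|g\|$ except with probability $2e^{-p\nu^2/2}$.
- The average of $gg^\top$ over $m\ge Cp$ independent copies lies between $\mathrm{Id}/2$ and $2\,\mathrm{Id}$ except with probability $2e^{-cm}$.

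Finally, we verify that the instance (3) is regular with probability at least $1-1/K$. The $a_i$ are i.i.d. standard Gaussians, and so are the $b_j$. So (F4) gives (R1) and (R4).

For $(i,j)\notin\mathcal M$, the vectors $a_i$ and $b_j$ are independent. By (F4), each of $|a_i^\top Tb_j|$ and $|a_i^\top b_j|$ is at most $\nu\|a_i\|\|b_j\|$, except with probability $2K^{-5}$. Since $\nu\le1/200$ when $d\ge C\log K$, this gives (R3), as well as (R2) outside $\mathcal M$.

For $(i,j)\in\mathcal M$, inequality (2) gives $|a_i^\top Tb_j|\le|a_i(p)|\,\|a_i\|$. This is at most $\nu\|a_i\|\|b_j\|$, except with probability $2K^{-5}$. A union bound completes the verification.
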